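\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tJ}{\widetilde{\mathcal{J}}}
\newcommand{\T}{^{\mathbb{T}}}
\newcommand{\dist}{{\rm dist}}

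\title{Radon--Hurwitz numbers and Ky Fan $k$-norm conic problems\\ whose KKT systems are upper Lipschitz for all data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KKT solution mapping of a Ky Fan $k$-norm matrix conic problem is known to be locally upper Lipschitz under two conditions that have to be checked at the solution. This note asks when the property can hold for all data, that is, at every KKT point of every canonical perturbation, except where the conic constraint value or its multiplier vanishes. The answer is topological. For $m\times n$ matrices with $m\le n$, the largest possible number of equality constraints is $n$ if $k=1$. For every $k\ge2$ it is the largest dimension of a space of full-rank matrices, which is the Radon--Hurwitz number when $m=n$. For convex quadratic problems, the largest possible nullity of the reduced Hessian is $n-m+k+O(\log n)$, and the logarithm cannot be removed. The convex quadratic problems that have the property obey a global error bound with one constant for all linear costs and right-hand sides.

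\bigskip\noindent
{\bf AMS Subject Classifications (2020): 90C31, 49J53, 15A60, 55R25}
\end{abstract}

\section{Introduction}\label{sec1}

Fix integers $2\le m\le n$ and $1\le k\le m$, and give $\XX=\R\times\R^{m\times n}$ its usual Euclidean structure. Let $\sigma_1(X)\ge\cdots\ge\sigma_m(X)$ be the singular values of $X$ and $\|X\|_{(j)}$ the sum of the first $j$ of them. Put $K:=\{(t,X)\in\XX\mid\|X\|_{(k)}\le t\}$. Following Liu and Pan \cite{LP}, we study the problem
\begin{equation}\label{P}
 \min_{\cX\in\XX}\big\{f(\cX):\ h(\cX)=0,\ G(\cX)\in K\big\}
\end{equation}
with $C^2$ data $f\!:\XX\to\R$, $h\!:\XX\to\R^p$ and $G\!:\XX\to\XX$. We call \eqref{P} {\em convex quadratic} if $f$ is a convex quadratic function and $h,G$ are affine. Its {\em nullity} is then $\nu:=\dim(\ker\nabla^2f\cap\ker h')$. Two examples, with linear mappings $\cE$ and $\mathcal{A}$, are
\begin{align}
 &\min_X\Big\{\tfrac12\|X-B\|^2+\|X\|_{(k)}:\ \cE(X)=d\Big\},\label{P1}\\
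 &\min_X\Big\{\tfrac12\|\mathcal{A}(X)\|^2-\langle B,X\rangle:\ \|X\|_{(k)}\le1\Big\}.\label{P2}
\end{align}
In both, $G$ is the identity. For \eqref{P1} we take $f=\frac12\|X-B\|^2+t$ and $h=\cE(X)-d$. For \eqref{P2} we take $h=t-1$, so that $\nu=\dim\ker\mathcal{A}$.

\medskip

The KKT points $\cW=(\cX,\lambda,\cY)$ of \eqref{P} are the zeros of
\[
 \Psi(\cW):=\begin{pmatrix}\nabla f(\cX)+h'(\cX)^*\lambda+G'(\cX)^*\cY\\ h(\cX)\\ G(\cX)-\Pi_K(G(\cX)+\cY)\end{pmatrix}.
\]
For $\delta=(\delta_f,\delta_h,\delta_G)$, let $\tJ(\delta)$ be the solution set of the canonically perturbed system
\begin{equation}\label{KKT}
 \nabla f(\cX)+h'(\cX)^*\lambda+G'(\cX)^*\cY=\delta_f,\quad h(\cX)=\delta_h,\quad \cY\in\cN_K(\cZ),
\end{equation}
where $\cZ:=G(\cX)-\delta_G$. Liu and Pan proved that $\tJ$ and $\Psi^{-1}$ are locally upper Lipschitz at the origin for a KKT point $\overline{\cW}$ that satisfies the second-order sufficient condition and the strict Robinson constraint qualification. This gives the error bound
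\begin{equation}\label{EB}
 \dist\big(\cW,\tJ(0)\big)\le\vartheta\|\Psi(\cW)\|\quad\mbox{for all $\cW$ near $\overline{\cW}$}.
\end{equation}

Both hypotheses involve the unknown solution. Often $\cE$ or $\mathcal{A}$ is chosen once and the problem is then solved for many $B$ and $d$. It is therefore natural to ask:
\begin{quote}
{\em For how many constraints, and for how large a nullity, can $\tJ$ be locally upper Lipschitz whatever the data?}
\end{quote}
Two kinds of points must be set aside. If $\cZ=0$ and $\cY\in{\rm int}\,K^\circ$, the multiplier is not isolated as soon as $p\ge1$. If $\cY=0$ and $\cZ\in{\rm int}\,K$, the solution is not isolated as soon as $\nu\ge1$. So we call a solution of \eqref{KKT} {\em proper} if $\cZ\ne0$ and $\cY\ne0$. We call problem \eqref{P} {\em universally upper Lipschitz} if $\tJ$ is locally upper Lipschitz at every $\delta$ for every proper $\cW\in\tJ(\delta)$.

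\medskip

Theorem \ref{main} answers the question. The largest possible $p$ is $n$ for the spectral norm. For all other $k$ it is the largest dimension of a space of full-rank $m\times n$ matrices. Thus the nuclear norm admits eight constraints on $8\times8$ matrices and only one on $9\times9$ matrices, and nonlinear data do not help. The largest possible nullity lies between $n-m+k$ and $n-m+k+6\log_2n+4$. We also determine it within a factor of four for all $(m,n,k)$, and exactly when $k=1$, when $k=m$, and when $m=n$ and $k\le3$. The link with topology is that the faces of $K$ and $K^\circ$ span hypersurfaces defined by signed sums of singular values. A linear space that avoids them carries vector bundles over a real projective space.

\medskip

The earlier results known to us concern either one KKT point or almost all data. Ding, Sun and Zhang \cite{DSZ} showed, for $C^2$-cone reducible sets, that the two hypotheses above characterize robust isolated calmness at a local minimizer. Further pointwise criteria for matrix norms and regularized problems are due to Ding \cite{Ding}, Cui and Sun \cite{CS}, Nghia \cite{Nghia}, and Nghia and Pham \cite{NP}. Our conditions \eqref{condP} and \eqref{condD} are nondegeneracy conditions of this kind, imposed at all proper points at once. Pataki and Tun\c{c}el \cite{PT} proved that nondegeneracy is generic in conic programming, while \cite{DSZ,ZS} contain particular instances without an error bound. We are not aware of previous work on the question above.

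On the topological side, spaces of invertible matrices were determined by Adams, Lax and Phillips \cite{ALP}. The passage from a spectral gap to vector bundles comes from work on the crossing rule \cite{FRS} and on spaces of constant rank \cite{Mesh,LY}. For $k=2$ our matrix problem is the crossing problem for singular values, and we use the line bundle method of \cite{FRS}. The logarithmic bound rests on the cobordism obstruction of Astey \cite{Astey} and Davis \cite{Davis}.

\medskip

The following notation is used below.
\begin{itemize}
\item $K^\circ$, $\cN_K$ and $\Pi_K$ are the polar cone, the normal cone mapping and the projector of $K$. The Frobenius norm is $\|\cdot\|$, and $\|\cdot\|_2=\|\cdot\|_{(1)}$ and $\|\cdot\|_*=\|\cdot\|_{(m)}$. A block diagonal matrix with possibly rectangular blocks is written $A\oplus B$.
\item $\mathbb{Q}_j$ is the set of $m\times n$ partial isometries of rank $j$. Thus $\|X\|_{(j)}=\max_{Q\in\mathbb{Q}_j}\langle Q,X\rangle$. The phrase ``in suitable coordinates'' refers to a change $X\mapsto U\T XV$ with $U,V$ orthogonal.
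\item For $a\le b$, $r(a,b)$ is the largest dimension of a subspace of $\R^{a\times b}$ whose nonzero elements have rank $a$. Multiplication of real polynomials shows that $r(a,b)\ge b-a+1$.
\item If $N$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon--Hurwitz number is $\rho(N):=8a+2^b$. By \cite{ALP}, $r(N,N)=\rho(N)$.
\end{itemize}

\section{Preliminaries}\label{sec2}

\begin{definition}
A multifunction $\mathcal{S}$ is locally upper Lipschitz at $\overline y$ for $\overline z\in\mathcal{S}(\overline y)$ if there is $\mu\ge0$ such that $\|z-\overline z\|\le\mu\|y-\overline y\|$ for all $(y,z)\in{\rm gph}\,\mathcal{S}$ near $(\overline y,\overline z)$.
\end{definition}

For $1\le j\le m$ we introduce the closed cone
\[
 \Sigma_j:=\Big\{(t,X)\in\XX\ \Big|\ t=\sum_{i\in I}\varepsilon_i\sigma_i(X)\ \mbox{for some }I\subseteq\{1,\ldots,m\},\ |I|=j,\ \varepsilon_i=\pm1\Big\},
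\]
and for $Q\in\mathbb{Q}_j$ the linear space
\[
 \cL(Q):=\big\{(\langle Q,X\rangle,X)\mid XQ\T\mbox{ and }Q\T X\mbox{ are symmetric}\big\}.
\]
In coordinates where $Q=I_j\oplus0$, the space $\cL(Q)$ consists of the pairs $({\rm tr}\,S,\,S\oplus B)$ with $S$ symmetric of order $j$ and $B$ arbitrary. Diagonalizing $S$ in one direction, and absorbing the signs $\varepsilon_i$ into singular vectors in the other, we obtain
\[
 \Sigma_j=\bigcup_{Q\in\mathbb{Q}_j}\cL(Q).
\]

The norm dual to $\|\cdot\|_{(k)}$ is $\max\{\|\cdot\|_2,\|\cdot\|_*/k\}$. The first term is redundant if $k=1$, and the second if $k=m$. Let $\Theta\subseteq\{1,m\}$ contain $1$ exactly when $k>1$, and contain $m$ exactly when $k<m$. For $j\in\Theta$ put $c_j:=\min\{j,k\}$ and $T_j(\tau,Y):=(-c_j\tau,Y)$. Then
\begin{equation}\label{polar}
 K^\circ=\big\{(\tau,Y)\mid\|Y\|_{(j)}\le-c_j\tau\ \mbox{ for all }j\in\Theta\big\},
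\end{equation}
and we set $\Sigma':=\bigcup_{j\in\Theta}T_j^{-1}\Sigma_j$. The next two lemmas say that $\Sigma_k$ and $\Sigma'$ are exactly the directions in which ${\rm gph}\,\cN_K$ is flat at proper points.

\begin{lemma}\label{segments}
{\bf(a)} For each $\widehat{\cZ}\in\Sigma_k$ there are nonzero $\cZ,\cY$ such that $\cY\in\cN_K(\cZ+s\widehat{\cZ})$ for all small $|s|$.

\noindent{\bf(b)} For each $\widehat{\cY}\in\Sigma'$ there are nonzero $\cZ,\cY$ such that $\cY+s\widehat{\cY}\in\cN_K(\cZ)$ for all small $|s|$.
\end{lemma}
\begin{proof}
{\bf(a)} In suitable coordinates $\widehat{\cZ}=({\rm tr}\,S,S\oplus B)$ with $S$ symmetric of order $k$. Take $Q=I_k\oplus0$, $\cZ=(k,Q)$ and $\cY=(-1,Q)\in K^\circ$. For small $|s|$ we have $\|(I+sS)\oplus sB\|_{(k)}=k+s\,{\rm tr}\,S$. So $\cZ+s\widehat{\cZ}$ lies in $K$ and is orthogonal to $\cY$.

{\bf(b)} In suitable coordinates $T_j\widehat{\cY}=({\rm tr}\,S,S\oplus B)$, with $j\in\Theta$ and $S$ symmetric of order $j$. Take $Q=I_j\oplus0$, $\cZ=(c_j,Q)\in K$ and $\cY=(-1,(c_j/j)Q)$. For small $|s|$, the point $\cY+s\widehat{\cY}$ is orthogonal to $\cZ$ and satisfies the inequality with index $j$ in \eqref{polar} as an equality. If \eqref{polar} has a second inequality, then $1<k<m$ and that inequality is strict at $\cY$.
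\end{proof}

\begin{lemma}\label{twopoint}
There is a constant $C=C(m,n)$ with the following property. If $(\cZ,\cY)$ and $(\cZ',\cY')$ belong to ${\rm gph}\,\cN_K$ and $\cZ,\cY\ne0$, then $\eta:=\langle\cZ'-\cZ,\cY'-\cY\rangle\ge0$ and
\[
 \dist(\cZ'-\cZ,\Sigma_k)^2\le C\frac{\|\cZ'\|}{\|\cY\|}\,\eta,\qquad
 \dist(\cY'-\cY,\Sigma')^2\le C\frac{\|\cY'\|}{\|\cZ\|}\,\eta.
\]
\end{lemma}

The proof is given in Appendix A. We now turn to linear spaces that avoid $\Sigma_j$.

\begin{definition}
A matrix $X$ is $j$-balanced if $(0,X)\in\Sigma_j$, that is, if some $j$ of its singular values have a vanishing signed sum. A subspace of $\R^{m\times n}$ is $j$-unbalanced if it contains no nonzero $j$-balanced matrix. The largest dimension of such a subspace is denoted by $\omega_j(m,n)$.
\end{definition}

Clearly $\omega_j(m,n)\ge1$ and $\omega_1(m,n)=r(m,n)$. By compactness of the unit sphere, being $j$-unbalanced is an open condition on a subspace.

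\begin{lemma}\label{reduce}
A subspace $\mathbb{P}\subseteq\XX$ with $\mathbb{P}\cap\Sigma_j=\{0\}$ has dimension at most $\omega_j(m,n)$.
\end{lemma}
\begin{proof}
We may assume $\dim\mathbb{P}\ge2$, so that $\mathbb{P}\setminus\{0\}$ is connected. Each function $t-\sum_{i\in I}\varepsilon_i\sigma_i(X)$ with $|I|=j$ then has a constant nonzero sign on this set. Adding its values at $(t,X)$ and $(-t,-X)$ gives $\sum_{i\in I}\varepsilon_i\sigma_i(X)\ne0$. So $(t,X)\mapsto X$ maps $\mathbb{P}$ injectively onto a $j$-unbalanced subspace.
\end{proof}

\begin{lemma}\label{construct}
{\bf(a)} Some subspace of dimension $r(m-k+1,n)$ is $j$-unbalanced for all $j\ge k$.

\noindent{\bf(b)} If $0\le N_1\le n$, $0\le N_2\le m$ and $m-k+1\le N_1+N_2\le n+k-1$, then $\omega_k(m,n)\ge\rho(\gcd(N_1,N_2))$.
\end{lemma}
\begin{proof}
Let $A_1(y)$ and $A_2(y)$ depend linearly on $y\in\R^q$, have $a$ and $b$ rows, and have full row rank for $y\ne0$. Put
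\[
 X(y):=\big({\rm Diag}(M,\ldots,M^a)A_1(y)\big)\oplus\big({\rm Diag}(M^{a+1},\ldots,M^{a+b})A_2(y)\big)\T,
\]
padded with zeros to size $m\times n$. For $\|y\|=1$ the singular values of $A_1(y)$ and $A_2(y)$ lie in a fixed interval $[c,c']$ with $c>0$. So the nonzero singular values of $X(y)$ can be matched with the intervals $[cM^i,c'M^i]$, $1\le i\le a+b$. For large $M$, each of them exceeds the sum of all smaller ones. A signed sum can then vanish only if all its terms are zero. Hence the matrices $X(y)$ form a $q$-dimensional space that is $j$-unbalanced for every $j>m-a-b$.

For (a), take $a=m-k+1$ and omit $A_2$. For (b), write $N=N_1+N_2$ and $q=\rho(\gcd(N_1,N_2))$. If $N\le n$, then $r(m-k+1,n)\ge\rho(N)\ge q$ and (a) applies. If $N>n$, choose $q$-dimensional spaces of invertible matrices of orders $N_1$ and $N_2$. Let $A_1$ consist of $a=m-N_2$ rows of the first, and $A_2$ of $b=n-N_1$ rows of the second. Then $X(y)$ has size $m\times n$, and $m-a-b=N-n<k$.
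\end{proof}

Put $\sigma_{m+1}:=0$. We call $j\in\{1,\ldots,m\}$ a {\em gap} of a subspace $\VV\subseteq\R^{m\times n}$ if $\sigma_j(X)>\sigma_{j+1}(X)$ for every nonzero $X\in\VV$.

\begin{lemma}\label{gaps}
Let $\VV$ be $k$-unbalanced with $\dim\VV\ge2$. Then $\VV$ has a gap, and its largest gap $j$ satisfies $j\ge m-k+1$. If $k\in\{2,3\}$ and $j<m$, then all of $1,\ldots,j$ are gaps.
\end{lemma}
\begin{proof}
Let $c\in\{0,\pm1\}^m$ have exactly $k$ nonzero entries. The function $\sum_ic_i\sigma_i(X)$ has a constant nonzero sign ${\rm sg}(c)$ on $\VV\setminus\{0\}$, and ${\rm sg}(-c)=-{\rm sg}(c)$. If $i<m$ is not a gap, evaluation at a point where $\sigma_i=\sigma_{i+1}$ shows that exchanging $c_i$ and $c_{i+1}$ preserves ${\rm sg}$. In the same way, if $m$ is not a gap, negating $c_m$ preserves ${\rm sg}$.

Let $j$ be the largest gap, or $0$ if there is none. The operations just described generate all signed permutations of the last $m-j$ coordinates. If $m-j\ge k$, a vector $c$ supported there would satisfy ${\rm sg}(c)={\rm sg}(-c)$, which is impossible. Finally, let $j<m$ and suppose that some $i<j$ is not a gap. The same contradiction arises from $c=e_i-e_{i+1}$ when $k=2$, and from $c=e_i-e_{i+1}+e_m$ when $k=3$.
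\end{proof}

\section{Main results}\label{sec3}

We need two propositions. The first limits the dimension of a space with a gap, and is proved in Appendix B.

\begin{proposition}\label{top}
Let $\VV\subseteq\R^{m\times n}$ have dimension $q\ge2$ and a gap $j$. Then:
\begin{itemize}
\item[{\bf(a)}] $q\le n$;
\item[{\bf(b)}] $q\le n-j+6\lfloor\log_2n\rfloor+5$;
\item[{\bf(c)}] $q\le\rho(2^{n-j}N)$ for some integer $N\in[j,m+n-j]$;
\item[{\bf(d)}] if $m=n$, $n-j\le\min\{2,q-2\}$ and all of $1,\ldots,j$ are gaps, then $q\le\rho(\gcd(N_1,N_2))$ for some integers $0\le N_1,N_2\le n$ with $|N_1+N_2-n|\le n-j$.
\end{itemize}
\end{proposition}

The second characterizes the universally upper Lipschitz convex quadratic problems.

\begin{proposition}\label{char}
For a convex quadratic problem \eqref{P} with $\cH=\nabla^2f$, the following statements are equivalent.
\begin{itemize}
\item[{\bf(a)}] The problem is universally upper Lipschitz.
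\item[{\bf(b)}] $\tJ(\delta)$ is a singleton whenever it contains a proper point.
\item[{\bf(c)}] The following two implications hold:
\begin{align}
 \cH\widehat{\cX}=0,\ \ h'\widehat{\cX}=0,\ \ G'\widehat{\cX}\in\Sigma_k\ &\Longrightarrow\ \widehat{\cX}=0,\label{condP}\\
 (h')^*\widehat\lambda+(G')^*\widehat{\cY}=0,\ \ \widehat{\cY}\in\Sigma'\ &\Longrightarrow\ (\widehat\lambda,\widehat{\cY})=0.\label{condD}
\end{align}
\item[{\bf(d)}] There is a constant $\vartheta$ such that, for all $\delta,\delta'$, all proper $\cW\in\tJ(\delta)$ and all $\cW'\in\tJ(\delta')$,
\begin{equation}\label{global}
 \|\cW'-\cW\|\le\vartheta\Big(1+\frac{\|\cZ'\|}{\|\cY\|}+\frac{\|\cY'\|}{\|\cZ\|}\Big)\|\delta'-\delta\|.
\end{equation}
\end{itemize}
For arbitrary $C^2$ data, {\rm(a)} implies \eqref{condD} with the derivatives taken at any $\cX\in\XX$.
\end{proposition}
\begin{proof}
Let the data be $C^2$, fix $\cX$, and let $(\cZ,\cY)\in{\rm gph}\,\cN_K$. Then $(\cX,0,\cY)\in\tJ(\delta)$ for
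\begin{equation}\label{delta}
 \delta=\big(\nabla f(\cX)+G'(\cX)^*\cY,\ h(\cX),\ G(\cX)-\cZ\big).
\end{equation}
Suppose that $(\widehat\lambda,\widehat{\cY})$ violates \eqref{condD} at $\cX$, and take $(\cZ,\cY)$ from Lemma \ref{segments}(b). Then $\tJ(\delta)$ contains the proper points $(\cX,s\widehat\lambda,\cY+s\widehat{\cY})$ for all small $|s|$. Suppose instead that the problem is convex quadratic and that $\widehat{\cX}$ violates \eqref{condP}. Apply Lemma \ref{segments}(a) to $G'\widehat{\cX}$. Then $\tJ(\delta)$ contains the proper points $(\cX+s\widehat{\cX},0,\cY)$ for all small $|s|$. This proves the last assertion, and shows that each of (a) and (b) implies (c).

It is clear that (d) implies (a) and (b). It remains to derive (d) from (c). Denote differences of primed and unprimed quantities by $\Delta$. Put $w=\|\Delta\cW\|$ and $e=\|\Delta\delta\|$, and let $\chi\ge1$ be the bracket in \eqref{global}. From \eqref{KKT},
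\[
 \cH\Delta\cX+(h')^*\Delta\lambda+(G')^*\Delta\cY=\Delta\delta_f,\quad h'\Delta\cX=\Delta\delta_h,\quad G'\Delta\cX=\Delta\cZ+\Delta\delta_G.
\]
The inner product of the first equation with $\Delta\cX$ gives
\[
 \langle\Delta\cX,\cH\Delta\cX\rangle+\langle\Delta\cZ,\Delta\cY\rangle
 =\langle\Delta\delta_f,\Delta\cX\rangle-\langle\Delta\delta_h,\Delta\lambda\rangle-\langle\Delta\delta_G,\Delta\cY\rangle\le ew.
\]
Both terms on the left are nonnegative. By $\cH\succeq0$ and Lemma \ref{twopoint},
\begin{equation}\label{three}
 \|\cH\Delta\cX\|+\dist(\Delta\cZ,\Sigma_k)+\dist(\Delta\cY,\Sigma')\le C_1\sqrt{\chi ew}.
\end{equation}
Here and below, $C_i$ depends only on $\cH,h',G'$ and $m,n,k$. The function
\[
 (\cX,\lambda,\cY)\mapsto\|\cH\cX\|+\|h'\cX\|+\dist(G'\cX,\Sigma_k)+\|(h')^*\lambda+(G')^*\cY\|+\dist(\cY,\Sigma')
\]
is continuous and positively homogeneous, and by (c) it vanishes only at the origin. So it dominates a positive multiple of the norm. Evaluating it at $\Delta\cW$ and using \eqref{three}, we get
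\[
 w\le C_2\big(e+\sqrt{\chi ew}\big)\le C_2e+\tfrac12C_2^2\chi e+\tfrac12w.
\]
This yields \eqref{global}.
\end{proof}

To state the main theorem, we put
\[
 p_k(m,n):=\begin{cases}n&\mbox{if }k=1,\\ r(m,n)&\mbox{if }k\ge2,\end{cases}
 \qquad\rho^*:=\max\big\{\rho(N)\mid m-k+1\le N\le n+k-1\big\}.
\]

\begin{theorem}\label{main}
Let $2\le m\le n$ and $1\le k\le m$.
\begin{itemize}
\item[{\bf(a)}] A universally upper Lipschitz problem \eqref{P} with $C^2$ data and $p$ equality constraints exists if and only if $p\le p_k(m,n)$. In that case \eqref{P1} is such a problem for a nonempty open set of mappings $\cE$. In particular, for $m=n$ and $k\ge2$ the condition is $p\le\rho(n)$.

\item[{\bf(b)}] A universally upper Lipschitz convex quadratic problem of nullity $\nu$ exists if and only if $\nu\le\omega_k(m,n)$, and it can then be taken of the form \eqref{P2}. With $\ell:=n-m+k$,
\begin{equation}\label{bounds}
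 \max\{\ell,\ \rho^*/2\}\le\omega_k(m,n)\le\min\big\{n,\ \ \ell+6\lfloor\log_2n\rfloor+4,\ \ 2\ell+\rho^*\big\}.
\end{equation}

\item[{\bf(c)}] We have $\omega_1(m,n)=r(m,n)$ and $\omega_m(m,n)=n$. For $k\in\{2,3\}$, $\omega_k(n,n)$ is the larger of $k$ and
\[
 \max\big\{\rho(\gcd(N_1,N_2))\mid0\le N_1,N_2\le n,\ |N_1+N_2-n|<k\big\}.
\]

\item[{\bf(d)}] Let $p_k(m,n)<p\le n+1$ and $(m,n,k)\ne(2,2,2)$. For a dense set of linear mappings $\cE\!:\R^{m\times n}\to\R^p$ there are $B$ and $d\ne0$ such that \eqref{P1} has exactly one KKT point, this point is proper, and the error bound \eqref{EB} fails for every $\vartheta$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with (b) and (c), since (a) uses the value of $\omega_m$.

\medskip\noindent
{\bf(b)} Consider a universally upper Lipschitz convex quadratic problem. By \eqref{condP}, $G'$ maps $\ker\cH\cap\ker h'$ injectively onto a subspace that meets $\Sigma_k$ only at $0$. Lemma \ref{reduce} gives $\nu\le\omega_k(m,n)$. Conversely, consider \eqref{P2} with $\ker\mathcal{A}$ a $k$-unbalanced subspace of dimension $\nu$. Then \eqref{condP} holds by definition. So does \eqref{condD}, because $(\tau,0)\in\Sigma'$ only for $\tau=0$. Proposition \ref{char} applies.

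For the upper bounds, let $\VV$ be $k$-unbalanced of dimension at least two. By Lemma \ref{gaps} it has a gap $j\ge m-k+1$. Thus $n-j\le\ell-1$ and $[j,m+n-j]\subseteq[m-k+1,n+k-1]$. The three bounds follow from Proposition \ref{top}(a)--(c). For the third we use $\rho(2^gN)\le\rho(N)+2g+2$, which holds because $\rho(2^i)-2i\in\{0,1,2\}$.

Lemma \ref{construct}(a) gives $\omega_k\ge r(m-k+1,n)\ge\ell$. Now let $N$ attain $\rho^*$. If $N\le n$, Lemma \ref{construct}(b) with $N_2=0$ gives $\omega_k\ge\rho^*$. If $N$ is odd, then $\rho^*=1$. In the remaining case let $2M$ be the largest power of two dividing $N$. Then $M<n$ and $\rho(M)\ge\rho^*/2$, so it suffices to show $\omega_k\ge\rho(M)$. If $M<k$, this follows from $\rho(M)\le M<\ell$. If $k\le M\le m$, apply Lemma \ref{construct}(b) to $(N-M,M)$. If $M>m$, apply it to $(M,0)$.

\medskip\noindent
{\bf(c)} The value of $\omega_1$ was noted in Section \ref{sec2}, and $\omega_m=n$ is contained in \eqref{bounds}. Let $m=n$ and $k\in\{2,3\}$. The lower bound comes from Lemma \ref{construct}. For the upper bound, let $\VV$ be $k$-unbalanced of dimension $q>k$, with largest gap $j$. If $j=n$, then $q\le\rho(n)$, which corresponds to $(N_1,N_2)=(n,0)$. If $j<n$, Lemma \ref{gaps} shows that $1,\ldots,j$ are gaps and that $n-j\le k-1\le\min\{2,q-2\}$. Proposition \ref{top}(d) gives the result.

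\medskip\noindent
{\bf(a)} Let \eqref{P} be universally upper Lipschitz and fix $\cX$. The solutions $(\lambda,\cY)\in\R^p\times\XX$ of $h'(\cX)^*\lambda+G'(\cX)^*\cY=0$ form a space of dimension at least $p$. By \eqref{condD}, the map $(\lambda,\cY)\mapsto\cY$ sends it injectively onto a subspace $\mathbb{D}$ with $\mathbb{D}\cap\Sigma'=\{0\}$. Lemma \ref{reduce}, applied to $T_j\mathbb{D}$, gives $p\le\omega_j(m,n)$ for each $j\in\Theta$. Taking $j=m$ if $k=1$, and $j=1$ if $k\ge2$, we get $p\le p_k(m,n)$.

Conversely, consider \eqref{P1}. Condition \eqref{condP} holds because $(t,0)\in\Sigma_k$ only for $t=0$. Condition \eqref{condD} says that $\cE$ is onto and that the range of $\cE^*$ is $j$-unbalanced for all $j\in\Theta$. This is an open condition on $\cE$. Lemma \ref{construct}(a) provides a space of dimension $r(m,n)$ that is $j$-unbalanced for every $j$, and an $m$-unbalanced space of dimension $r(1,n)=n$. Their subspaces cover all $p\le p_k(m,n)$.

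\medskip\noindent
{\bf(d)} Start from any surjective $\cE$. We first find $D\ne0$ in the range of $\cE^*$, a matrix $\overline X\ne0$, and $\overline Y\in\mathcal{F}:=\partial\|\overline X\|_{(k)}$ such that
\begin{equation}\label{tangent}
 \overline Y+sD\notin\mathcal{F}\ \mbox{ for all }s\ne0,\qquad\dist(\overline Y+sD,\mathcal{F})=O(s^2),
\end{equation}
and such that the subspace $\VV_0$ parallel to $\mathcal{F}$ has codimension at least $n$.

\medskip\noindent
{\bf Case 1:} $k=1$. Since $p>\omega_m(m,n)$, we can choose $D$ to be $m$-balanced. In suitable coordinates $D=[S\ \ 0]$, where $S$ is diagonal and traceless with $S_{11}>0>S_{22}$. Take $\overline X=[I\ \ 0]$. Then $\mathcal{F}=\{[S'\ \ 0]\mid S'\succeq0,\ {\rm tr}\,S'=1\}$, and $\VV_0$ has codimension $mn-m(m+1)/2+1\ge n$. Choose a unit vector $u\in{\rm span}\{e_1,e_2\}$ with $u\T Su=0$, and note that $Su\ne0$. Put $S_s=(I-uu\T)/(m-1)+sS$ and $\overline Y=[S_0\ \ 0]$. For $s\ne0$ we have $u\T S_su=0$ and $S_su\ne0$, so $S_s\not\succeq0$. The smallest eigenvalue of $S_s$ is simple at $s=0$ and has derivative $u\T Su=0$ there, so it is $O(s^2)$. This gives \eqref{tangent}.

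\medskip\noindent
{\bf Case 2:} $k\ge2$. Now $n\ge3$. Since $p>r(m,n)$, we can choose $D$ of rank less than $m$. In suitable coordinates $D=0\oplus D_1$ with $D_1\in\R^{(m-1)\times(n-1)}$. Take $\overline X=1\oplus0$. Then
\[
 \mathcal{F}=\{1\oplus Z\mid\|Z\|_2\le1,\ \|Z\|_*\le k-1\},
\]
and $\VV_0$ has codimension $m+n-1$. We choose $\overline Y=1\oplus Z$ as follows.

Suppose that $k\ge3$ or $m=2$. Take $Z=uv\T$ with unit vectors such that $D_1\T u\ne0$ and $v\perp D_1\T u$. Then $\|Z+sD_1\|_2\ge\|v+sD_1\T u\|>1$ for $s\ne0$. Since $\sigma_1(Z)$ is simple and $u\T D_1v=0$, we also have $\|Z+sD_1\|_2=1+O(s^2)$. The nuclear norm constraint is inactive at $Z$ if $k\ge3$, and coincides with the spectral norm constraint if $m=2$. So \eqref{tangent} holds.

Suppose that $k=2<m$, so that only the constraint $\|Z\|_*\le1$ matters. We may assume $D_1=[{\rm Diag}(\sigma(D_1))\ \ 0]$. Let $P$ be a signed permutation matrix of order $m-1$ with zero diagonal, $P_{21}=1$ and $P_{12}\le0$. Put $Q=[P\ \ 0]$ and $Z=Q/(m-1)$. Then $\langle Q,Z+sD_1\rangle=1$, while $(Z+sD_1)Q\T$ is not symmetric for $s\ne0$. Lemma \ref{growth} in Appendix A therefore gives $\|Z+sD_1\|_*>1$. The nuclear norm is smooth near the full-rank matrix $Z$ and has gradient $Q$ there, so $\|Z+sD_1\|_*=1+O(s^2)$. Again \eqref{tangent} holds.

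\medskip

In either case, complete $D$ to a basis of the range of $\cE^*$. Since $1\le p-1\le n$, an arbitrarily small change of the other $p-1$ basis vectors makes them independent modulo $\VV_0$ and not all orthogonal to $\overline X$. After the corresponding small change of $\cE$, the range of $\cE^*$ meets $\VV_0$ in $\R D$, and $d:=\cE(\overline X)\ne0$.

Put $B=\overline X+\overline Y$. By strong convexity $\overline X$ is the only solution of \eqref{P1}. Its multipliers are the pairs $\big(\lambda,(-1,\overline Y-\cE^*\lambda)\big)$ with $\overline Y-\cE^*\lambda\in\mathcal{F}$. This forces $\cE^*\lambda\in\R D$, and then $\lambda=0$ by \eqref{tangent}. So the KKT point is unique, and it is proper. Now keep the primal part, and take $\cY=(-1,\overline Y+sD)$ and $\lambda$ with $\cE^*\lambda=-sD$. The first two components of $\Psi$ vanish at this point. Since $\Pi_K$ is nonexpansive, the third has norm at most $\dist(\overline Y+sD,\mathcal{F})=O(s^2)$. The distance to the KKT point is at least $|s|\|D\|$, so \eqref{EB} fails.
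\end{proof}

\begin{remark}
{\bf(a)} Let \eqref{P} be convex quadratic and universally upper Lipschitz, with a proper KKT point $\overline{\cW}=(\overline{\cX},\overline\lambda,\overline{\cY})$. If $\Psi(\cW)=\delta$, then $(\cX,\lambda,\cY+\delta_G)\in\tJ(\delta_f+(G')^*\delta_G,\delta_h,\delta_G)$. So \eqref{global} gives, for every $\cW$,
\[
 \|\cW-\overline{\cW}\|\le\vartheta'\Big(1+\frac{\|G(\cX)+\cY\|}{\min\{\|G(\overline{\cX})\|,\|\overline{\cY}\|\}}\Big)\|\Psi(\cW)\|.
\]
The constant $\vartheta'$ is the same for all linear terms of $f$ and all constant terms of $h$ and $G$. In particular, it does not involve the singular value gaps of the solution.

\medskip\noindent
{\bf(b)} For \eqref{P1} one can take $\cX=\cZ$ in \eqref{delta}. The multipliers in Lemma \ref{segments} have first entry $-1$, so the perturbation only changes $B$ and $d$. Hence, if $m=n$ is odd and $k\ge2$, any two linear constraints admit data $(B,d)$ with a nonzero solution and a segment of multipliers. For special $\cE$ this $d$ may be zero, which is why Theorem \ref{main}(d) records that $d\ne0$.

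\medskip\noindent
{\bf(c)} The two sides of \eqref{bounds} differ by a factor of at most four, and their ratio tends to one when $\ell/\log n\to\infty$. The logarithmic term is needed, since $\omega_k(n,n)\ge\rho(n)\ge2\log_2n$ when $n$ is a power of two. We do not have a closed formula for $\omega_k(m,n)$ in general. Already $\omega_1(m,n)=r(m,n)$ is the classical problem of nonsingular bilinear maps; see \cite[Chapter 12]{Shapiro}.
\end{remark}

\bigskip\noindent
{\bf\large Appendix A}

\begin{alemma}\label{growth}
If $Q\in\mathbb{Q}_j$ and $\|X\|_{(j)}\le t$, then
$\dist((t,X),\cL(Q))^2\le10\,t\,(t-\langle Q,X\rangle)$.
\end{alemma}
\begin{proof}
Put $\epsilon=t-\langle Q,X\rangle\in[0,2t]$. For a skew-symmetric $A$ with $\|A\|=1$, the function $\psi(s)=t-\langle e^{sA}Q,X\rangle$ is nonnegative on $\R$. The matrix $A^2e^{sA}Q$ has rank at most $j$ and spectral norm at most one, so $|\psi''|\le t$. Hence
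\[
 \langle A,XQ\T\rangle^2=\psi'(0)^2\le2t\psi(0)=2t\epsilon.
\]
So the skew part of $XQ\T$ has squared norm at most $2t\epsilon$. Rotating $Q$ on the right gives the same bound for $Q\T X$.

Choose coordinates with $Q=I_j\oplus0$, partition $X$ accordingly, and let $S$ be the symmetric part of $X_{11}$. The two bounds read
\[
 \|X_{11}-S\|^2+\tfrac12\|X_{21}\|^2\le2t\epsilon,\qquad\|X_{11}-S\|^2+\tfrac12\|X_{12}\|^2\le2t\epsilon.
\]
The squared distance from $(t,X)$ to $({\rm tr}\,S,S\oplus X_{22})\in\cL(Q)$ is therefore at most $\epsilon^2+8t\epsilon\le10t\epsilon$.
\end{proof}

\noindent
{\bf The proof of Lemma \ref{twopoint}.} By complementarity, $\eta=-\langle\cZ',\cY\rangle-\langle\cZ,\cY'\rangle$, and both terms are nonnegative. By the bipolar theorem, $K^\circ$ is the convex cone generated by the points $(-1,Q)$ with $Q\in\mathbb{Q}_k$. Likewise, by \eqref{polar}, $K$ is generated by the points $(c_j,Q)$ with $j\in\Theta$ and $Q\in\mathbb{Q}_j$. No closure is needed, because each generating set is compact and its convex hull misses the origin.

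Write $\cY$ as a nonnegative combination of at most $mn+1$ generators. One of them, say $(-1,Q)$, has coefficient at least $c\|\cY\|$, where $c=c(m,n)>0$. Every generator of $K^\circ$ has a nonpositive inner product with $\cZ=(t,X)$ and with $\cZ'=(t',X')$. Therefore
\[
 t-\langle Q,X\rangle=0\quad{\rm and}\quad t'-\langle Q,X'\rangle\le\frac{\eta}{c\|\cY\|}.
\]
Lemma \ref{growth} gives $\cZ\in\cL(Q)$ and $\dist(\cZ',\cL(Q))^2\le10\|\cZ'\|\eta/(c\|\cY\|)$. Since $\cL(Q)$ is a linear space contained in $\Sigma_k$, the first inequality follows.

For the second, decompose $\cZ$ in the same way, and let $(c_j,Q)$ have coefficient at least $c\|\cZ\|$. By \eqref{polar}, Lemma \ref{growth} applies to $T_j\cY$ and $T_j\cY'$. The last factor in its bound equals $-\langle(c_j,Q),\cY\rangle=0$ for the first point, and $-\langle(c_j,Q),\cY'\rangle\le\eta/(c\|\cZ\|)$ for the second. Since $T_j^{-1}$ is nonexpansive and $T_j^{-1}\cL(Q)\subseteq\Sigma'$, the second inequality follows.\hfill$\Box$

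\bigskip\noindent
{\bf\large Appendix B}

\medskip\noindent
This appendix proves Proposition \ref{top}. Let $\xi$ be the tautological line bundle over $\RP^{q-1}$, and let $\varphi$ be the number of integers $0<i<q$ with $i\equiv0,1,2,4\pmod8$. We use the following known facts.
\begin{itemize}
\item[(F1)] \cite{Adams} The group $\widetilde{KO}(\RP^{q-1})$ is cyclic of order $2^\varphi$. It is generated by $\zeta=\xi-1$, and $\zeta^2=-2\zeta$. Moreover, $2^\varphi$ divides $N$ if and only if $q\le\rho(N)$.
\item[(F2)] \cite{Atiyah} If a real bundle of rank $g$ has reduced class $\alpha\zeta$ with $\alpha\ge0$, then $\gamma^{g+1}(\alpha\zeta)=\binom{\alpha}{g+1}\zeta^{g+1}$ vanishes. That is, $2^\varphi$ divides $2^g\binom{\alpha}{g+1}$.
\item[(F3)] Every real line bundle over $\RP^{q-1}$ is trivial or isomorphic to $\xi$. For $q\ge4$, every bundle of rank two is a sum of line bundles \cite{Levine}. Two bundles of the same rank, at least $q$, are isomorphic if they have the same class in $KO$.
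\item[(F4)] \cite{Quillen} The formal group law $F$ of complex cobordism $MU^*$, which gives the Euler class of a tensor product of complex line bundles, is the universal one.
\end{itemize}

\begin{alemma}\label{binom}
If $1\le l\le M$ and $2^e$ divides $\binom Ml$, then $2^e$ divides $M-i$ for some $0\le i<l$.
\end{alemma}
\begin{proof}
Compare $2$-adic valuations in the partial fraction identity
\[
 \frac1{l\binom Ml}=\sum_{i=0}^{l-1}(-1)^{l-1-i}\binom{l-1}{i}\frac1{M-i}.
\]
\end{proof}

The next lemma is a form of the obstruction of Astey \cite{Astey} and Davis \cite{Davis}. We include a short proof of the version needed here. The Weierstrass curve in it is the one used by Rezk \cite{Rezk} for Morava $E$-theory of height two.

\begin{alemma}\label{AD}
Let $a,b\ge s\ge0$ and $c\ge1$ be integers with $a+b=c+3s$. If the sum of $2c$ copies of $\xi$ over $\RP^{2a+1}$ has $2b+2$ pointwise independent sections, then $2^{s+1}$ divides $\binom{c+s}{a-s}$.
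\end{alemma}
\begin{proof}
Let $\xi'\subseteq\R^{2b+2}$ be the tautological bundle over $\RP^{2b+1}$. Over $\RP^{2a+1}\times\RP^{2b+1}$, the sections embed $\xi'$ into $2c\,\xi$. So the sum of $c$ copies of the complex line bundle $\xi\otimes\xi'\otimes\mathbb{C}$ has a nowhere zero section. Its Euler class $F(x,y)^c$ therefore vanishes, where $x$ and $y$ are the Euler classes of $\xi\otimes\mathbb{C}$ and $\xi'\otimes\mathbb{C}$.

The space $\RP^{2a+1}$ is the circle bundle of the square of the tautological bundle over $\mathbb{CP}^a$. Its Gysin sequence gives $MU^{\rm even}(\RP^{2a+1})=MU^*[x]/(x^{a+1},F(x,x))$. The Gysin sequence of
\[
 \RP^{2a+1}\times\RP^{2b+1}\longrightarrow\RP^{2a+1}\times\mathbb{CP}^b
\]
shows that the kernel of the pullback is generated by $F(y,y)$. Taking even degrees, we get
\begin{equation}\label{ideal}
 F(x,y)^c\in\big(x^{a+1},\ y^{b+1},\ F(x,x),\ F(y,y)\big)\subseteq MU^*[[x,y]].
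\end{equation}

Put $\pi=xy(x+y)$ and $R=\mathbb{Z}[x,y]/(x^{a+1},y^{b+1},2-\pi)$. Let $F_R$ be the formal group law over $R$ of the curve $Y^2+\theta XY+Y=X^3$, where $\theta=x^2+xy+y^2$. By \cite[Section IV.1]{Silverman}, its inverse series is
\[
 \iota(z)=\frac{z}{-1+\theta z+v(z)},
\]
where $v(z)=z^3+\cdots$ solves $v=z^3+(\theta z+v)v$. For nilpotent $z\in R$ this equation has only one nilpotent solution, because two solutions satisfy $(v-v')(1-\theta z-v-v')=0$.

For $z=x$ and for $z=y$ we have $\theta z-z^3=\pi=2$. Hence $v(z)=-z^3$ and $\iota(z)=z$. It follows that $F_R(x,x)=F_R(y,y)=0$, and that $F_R(x,y)=F_R(x,\iota(y))$ is a unit times $x-y$. Also $x-y=(x+y)(1-xy^2)$ in $R$. By (F4) we may specialize \eqref{ideal} to $F_R$, and we conclude that $(x+y)^c=0$ in $R$.

Finally, let $[x^ay^b]$ denote the coefficient of $x^ay^b$, and define an additive map $\Lambda\!:\mathbb{Z}[x,y]\to\mathbb{Z}[\frac12]/\mathbb{Z}$ by the finite sum
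\[
 \Lambda(P):=\sum_{e\ge0}2^{-e-1}[x^ay^b](P\pi^e).
\]
It vanishes on multiples of $x^{a+1}$ and of $y^{b+1}$. For $(2-\pi)P$ the sum telescopes to the integer $[x^ay^b]P$. So $\Lambda$ factors through $R$. For $P=(x+y)^c$, only the term $e=s$ has the right degree. Thus $2^{-s-1}\binom{c+s}{a-s}$ is an integer.
\end{proof}

\noindent
{\bf\large The proof of Proposition \ref{top}.} Identify $\RP^{q-1}$ with the set of lines in $\VV$. For $X\in\VV\setminus\{0\}$, let $E_X\subseteq\R^m$ and $H_X\subseteq\R^n$ be spanned by the first $j$ left and right singular vectors of $X$. Since $j$ is a gap, these spaces depend continuously on the line through $X$. They form bundles $E$ and $H$ of rank $j$, whose orthogonal complements $E'$ and $H'$ have ranks $m-j$ and $g:=n-j$. The map $X\otimes v\mapsto Xv$ is an isomorphism
\begin{equation}\label{iso}
 \xi\otimes H\cong E.
\end{equation}
Let $H'$ and $E'$ have reduced classes $\alpha\zeta$ and $\beta\zeta$. The integers $\alpha,\beta$ are defined modulo $2^\varphi$, so we may take them as large as we like. By (F1) and \eqref{iso}, $j-\beta\zeta=(1+\zeta)(j-\alpha\zeta)=j+(j+\alpha)\zeta$. Hence
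\begin{equation}\label{cong}
 j+\alpha+\beta\equiv0\pmod{2^\varphi}.
\end{equation}

\noindent
{\bf(a)} Suppose that $q>n$. In $H^*(\RP^{q-1};\mathbb{F}_2)=\mathbb{F}_2[u]/(u^q)$, the total Stiefel--Whitney classes satisfy $w(E)w(E')=1$. The degrees of the two factors add up to at most $m<q$. So the identity holds in $\mathbb{F}_2[u]$, and $w(E)=1$. In the same way $w(H)=1$. But then \eqref{iso} gives $w(E)=(1+u)^j$, which differs from $1$ because $1\le j<q$.

\medskip\noindent
{\bf(b)} Put $s=\lfloor\log_2n\rfloor$. If $j\le4s+2$, the claim follows from (a). So let $j\ge4s+3$, and suppose that $q\ge g+6s+6$. Put
\[
 a=\lfloor g/2\rfloor+3s+2,\qquad c=\lceil\alpha/2\rceil,\qquad b=c+3s-a.
\]
Then $2a+1\le q-1$ and $2b+2\le2c-g-1\le\alpha-g$, and $b\ge s$ for large $\alpha$. By (F3), $\alpha\xi$ is the sum of $H'$ and a trivial bundle of rank $\alpha-g$. So Lemma \ref{AD} applies to the restriction of $2c\,\xi$ to $\RP^{2a+1}$. Together with Lemma \ref{binom}, it shows that $2^{s+1}$ divides $c+s-i$ for some $0\le i<a-s$. Doubling, we find
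\[
 \alpha\equiv\alpha_0\pmod{2^{s+2}},\qquad\alpha_0:=2i-2s-(2c-\alpha)\in[-2s-1,\ g+2s+2].
\]
The rank of $E'$ is at most $g$, so the same argument gives $\beta\equiv\beta_0\pmod{2^{s+2}}$ with $\beta_0$ in the same interval. Since $\varphi\ge\lfloor(q-1)/2\rfloor\ge s+2$, relation \eqref{cong} shows that $2^{s+2}$ divides $j+\alpha_0+\beta_0$. This is impossible, because
\[
 0<j-4s-2\le j+\alpha_0+\beta_0\le2n-j+4s+4\le2n+1<2^{s+2}.
\]

\noindent
{\bf(c)} By (F2) and Lemma \ref{binom}, there are $0\le i\le g$ and $0\le i'\le m-j$ such that $2^\varphi$ divides both $2^g(\alpha-i)$ and $2^g(\beta-i')$. By \eqref{cong} it also divides $2^gN$, where $N=j+i+i'\in[j,m+n-j]$. Now use (F1).

\medskip\noindent
{\bf(d)} The first $j$ singular values are simple on $\VV\setminus\{0\}$, so $E$ is a sum of line bundles. Let $e$ of them be $\xi$ and the others trivial. By \eqref{iso}, $H$ is the sum of $j-e$ copies of $\xi$ and a trivial bundle. By (F3), $E'$ and $H'$ are also sums of line bundles, containing $i$ and $i'$ copies of $\xi$ with $0\le i,i'\le n-j$. Since $E\oplus E'$ and $H\oplus H'$ are trivial, $2^\varphi$ divides both $N_1=e+i$ and $N_2=j-e+i'$. These numbers lie in $[0,n]$, and $j\le N_1+N_2\le2n-j$. The claim follows from (F1).\hfill$\Box$

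\end{document}
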